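# How Many Parameters Must Change? The Optimal Update Magnitude of Continual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freezing most of a model is a common defense against forgetting, but the number of parameters that a continual learner has to change has not been known. We determine it for linear models, up to constant factors and over all learning algorithms. Suppose that the inputs lie in the unit ball, a vector within distance $B$ of the initial model fits all $M$ tasks, and every task seen so far must keep expected loss at most $\varepsilon$. Put $D=B^2/\varepsilon$. Joint training needs at most $\lceil D\rceil$ parameter changes. We prove that in high dimension the minimax total for continual learning is $\Theta(D\log^2\min\{M,D\})$. A finite budget, independent of the model size, therefore suffices for an endless stream. The squared logarithm is unavoidable even with unlimited replay and computation, and every near-optimal learner must rewrite parameters across the whole range of timescales. For overparameterized Gaussian tasks with $n$ samples each and a fixed small target loss, the optimum is $\Theta(n\log M)$ changes per task. In that setting, a fixed freezing mask needs $\Theta(nM)$ trainable parameters, and the best adaptive hybrid of $r$ nested masks needs $\Theta(nM^{1/r})$ for each fixed $r$.

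**Index Terms.** Continual Learning, Learning Theory, Sparse Updates, Lower Bounds.

## I. Introduction

A model trained once on a fixed dataset needs to have its parameters written only once. A deployed model meets new data throughout its life, and each revision may damage what it learned earlier [2]. Regularization [3], replay [4] and parameter isolation [5] all limit this damage. Their cost can be substantial, and some continual learners perform more updates than retraining would [6].

He, Bai and Yang [1] ask how many parameter updates suffice to learn incoming tasks without forgetting. For two Gaussian regression tasks, they compare frozen training, which changes a fixed subset of the parameters, with initialized training, which changes all of them. They optimize the size of the subset and propose a hybrid that adjusts it from task to task.

In this paper, we answer their question for arbitrarily long streams and arbitrary update rules. The learner may select coordinates from the data, undo earlier changes and replay everything it has seen. Our contributions are as follows.

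- We prove that the minimax number of parameter changes on realizable streams is $\Theta(D\log^2\min\{M,D\})$. An explicit rule attains it and also preserves the generalization of joint training (Theorems 4.1 and 4.4).
- We show that near-optimal learners must use fast parameters, slow parameters and the timescales between them (Corollary 4.6).
- For Gaussian streams with $p$ features, we prove that the optimum per task is $\Theta\big(n\log^2M/(\varepsilon\log(p/n))\big)$. Hybrids of boundedly many nested masks are polynomially worse, whatever their switching rule (Theorems 4.9 and 5.1).

## II. Previous Research

*Empirical Research on Continual Learning.* Experiments indicate that only a small part of a network is sensitive to task changes [7], and that sparse updates can greatly reduce forgetting in language models [8]. Another line of work combines components that change at different rates, following models of synaptic consolidation [9], [10]. These studies motivate sparse updates on several timescales, but they do not bound what an arbitrary learner must do.

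*Theoretical Research on Continual Learning.* Evron et al. [11] and Lin et al. [12] analyze forgetting under dense updates in linear regression. Recent work optimizes the strength of such updates through regularization and step size [13], [14]. Chen, Papadimitriou and Peng [15] prove lower bounds on memory, which is a different resource. The closest work is [1]. To our knowledge, no earlier result gives the optimal number of parameter changes over all learners.

Several of our tools come from other fields.

- Sparsifying one predictor by sampling goes back to Maurey (see [16]). We use the $\ell_2$-sampling of Clarkson, Hazan and Woodruff [17].
- Our update schedule is the logarithmic method of Bentley and Saxe [18]. Similar dyadic accounting appears in lazy interior point methods [19, Sec. 3.2] and in the Rademacher–Menshov theorem and its variational form [20].
- Lemma 4.7 is a variant of the $\ell_1$-quotient property [21].
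- Adding lower bounds over timescales is familiar from data structures [22]. Our two test functions draw on Ciesielski's description of Hölder functions [23] and on the triangular truncation of the Hilbert matrix [24].

The main new step is in the lower bounds. Since a learner cannot see the future, its trajectory can be tested against a function of the entire stream. That function has large correlation with every successful trajectory, but small correlation with any one parameter held at a constant value.

## III. Problem Setup

Task $t$ consists of inputs $X_t\in\mathbb R^{p\times n_t}$ and labels $y_t\in\mathbb R^{n_t}$. Its loss is $\mathcal L_t(w)=\|X_t^\top w-y_t\|^2/n_t$. Parameters are measured from the initial model, so $w_0=0$.

A *learner* outputs $w_t$ as any measurable function of the first $t$ tasks and an independent random seed. It must learn each task and retain all earlier ones:
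$$\mathbb E\,\mathcal L_s(w_t)\le\varepsilon\qquad\text{for all }1\le s\le t\le M.\tag{1}$$
Its *update magnitude* is the number of single-parameter changes,
$$U=\sum_{t=1}^M\|w_t-w_{t-1}\|_0 .$$

As in [11], retention is measured on the data of each task. The parameter error used in [1] cannot be small for two distant task optima at once, so it does not lead to a requirement like (1). We study two kinds of streams.

**Realizable streams.** There are at most $M$ tasks, all inputs have norm at most $1$, and some $\theta$ with $\|\theta\|\le B$ has zero loss on every task. The stream is fixed before the seed is drawn. Put $D=B^2/\varepsilon$. Let $U^\star$ be the infimum of the worst-case value of $\mathbb EU$, over learners that satisfy (1) on all such streams.

**Gaussian streams.** Here $n_t=n$, $N=nM$, and $X_t$ has independent $\mathcal N(0,1)$ entries. We assume that there are unit vectors $a_t\in\mathbb R^n$ such that the triples $(X_t,y_t,a_t)$ are independent across tasks, $a_t$ is independent of $X_t$, and
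$$\mathbb E\|y_t\|^4\le3n^2,\qquad \mathbb E\langle a_t,y_t\rangle\ge\nu\sqrt n$$
for a constant $\nu\in(0,1]$. The last condition says that each task contains something new. Expectations now include the data, and $k^\star$ is the infimum of $\mathbb EU/M$ subject to (1).

The model of [1] is an example. There $y_t=X_t^\top\theta_t^\circ+\xi_t$, with arbitrary task parameters $\theta_t^\circ$ and noise $\xi_t\sim\mathcal N(0,\sigma^2I)$. If $\sigma>0$ and $\|\theta_t^\circ\|^2+\sigma^2\le1$, take $a_t=\xi_t/\|\xi_t\|$ and $\nu=\sigma/\sqrt2$. Fixed labels in $\{\pm1\}^n$ are another example, with $\nu=1$.

*Note:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_0$ counts nonzero entries, and $\log$ is natural. The positive constants $c,C$ are absolute for realizable streams and may depend on $\nu$ for Gaussian streams. We use the following restricted isometry bound [25, Ch. 9]. Let $A\in\mathbb R^{p\times m}$ have independent standard Gaussian or uniform $\pm1$ entries. If $1\le K\le p$ and $m\ge CK\log(ep/K)$, then with probability at least $1-2e^{-cm}$,
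$$\|A^\top v\|^2/m\ge\|v\|^2/2\qquad\text{whenever }\|v\|_0\le K.\tag{2}$$

## IV. Continual Training vs Joint Training

We first introduce a training rule and bound its update magnitude. We then construct a stream on which no learner does better. Finally, we determine the optimum for Gaussian streams.

For $u\ne0$ and $\delta>0$, draw $\lceil\|u\|^2/\delta\rceil$ independent indices, choosing $i$ with probability $u_i^2/\|u\|^2$. Let $\mathrm{Sparse}(u,\delta)$ be the average of the corresponding vectors $(\|u\|^2/u_i)e_i$. A single draw has mean $u$, and its inner product with $x$ has second moment at most $\|u\|^2\|x\|^2$. Hence
$$\mathbb E\,\mathrm{Sparse}(u,\delta)=u,\qquad \operatorname{Var}\langle x,\mathrm{Sparse}(u,\delta)\rangle\le\delta\|x\|^2.\tag{3}$$

On a realizable stream, let $\theta_t$ be the minimum-norm vector fitting the first $t$ tasks. If all tasks are given together, $\mathrm{Sparse}(\theta_M,\varepsilon)$ has expected loss at most $\varepsilon$ on each of them. Joint training thus needs at most $\lceil D\rceil$ changes.

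For an integer $\kappa\ge1$, let $J_\kappa$ be its number of binary digits, and let $\kappa^-$ be $\kappa$ with its lowest nonzero bit cleared.

**Training Rule (Consolidated Training).** Start with $\kappa=0$ and $z_0=W_0=0$. When task $t$ arrives:

1. Compute $\theta_t$.
2. If $\|\theta_t-z_\kappa\|^2>\varepsilon/2$, increase $\kappa$ by one and set
$$z_\kappa=\theta_t,\qquad P_\kappa=\mathrm{Sparse}\Big(z_\kappa-z_{\kappa^-},\frac{\varepsilon}{2J_\kappa}\Big),\qquad W_\kappa=W_{\kappa^-}+P_\kappa .$$
3. Output $w_t=W_\kappa$.

The model is a short stack of sparse patches $P_\kappa$. Each carry of the binary counter erases some recent patches and replaces them with one longer-lived patch. The rule needs to know neither $B$ nor $M$.

**Theorem 4.1.** *Let $D\ge1$. On every realizable stream, consolidated training satisfies*
$$U\le8D\,(1+\log_2\min\{M,2D\})^2$$
*with probability one. Moreover, $\mathbb E\langle x,w_t-\theta_t\rangle^2\le\varepsilon\|x\|^2$ for all $t$ and all $x\in\mathbb R^p$. In particular, (1) holds.*

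*Proof.* The vectors $\theta_t$ are the minimum-norm points of nested closed convex sets. Therefore
$$\|\theta_t-\theta_s\|^2\le\|\theta_t\|^2-\|\theta_s\|^2\qquad(s\le t).\tag{4}$$
Each increase of the counter raises $\|z_\kappa\|^2$ by more than $\varepsilon/2$. Thus $\kappa\le\min\{M,2D\}$, and $J_\kappa\le J:=1+\log_2\min\{M,2D\}$.

The vectors $z_\kappa$ do not depend on the seed. The model $W_\kappa$ is a sum of at most $J_\kappa$ independent patches, whose indices all have $J_\kappa$ digits. Their means telescope to $z_\kappa$. By (3), $\langle x,W_\kappa\rangle$ has variance at most $\varepsilon\|x\|^2/2$. Its squared bias relative to $\langle x,\theta_t\rangle$ is also at most $\varepsilon\|x\|^2/2$. This proves the error bound.

Put $d_\kappa=\|z_\kappa\|^2-\|z_{\kappa^-}\|^2>\varepsilon/2$. By (4),
$$\|P_\kappa\|_0\le\lceil2Jd_\kappa/\varepsilon\rceil\le4Jd_\kappa/\varepsilon .$$
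Intervals $(\kappa^-,\kappa]$ of the same length are disjoint, and at most $J$ lengths occur. Hence $\sum_\kappa d_\kappa\le JB^2$. Each patch is added once and erased at most once, so $U\le8J^2D$. ∎

**Remark 4.2.** For any test distribution with inputs in the unit ball, the root mean squared error of $w_t$ exceeds that of $\theta_t$ by at most $\sqrt\varepsilon$. The proof uses only (4) and $\|\theta_t\|\le B$. The same bounds on $U$ and on prediction differences therefore hold when $\theta_t$ is the minimum-norm solution of any accumulating closed convex constraints. This covers maximum-margin classification, and noisy tasks with constraints $\mathcal L_s(\theta)\le\eta_s$.

We now construct the hard stream. Its first task charges the learner for the norm of any sparse displacement. The remaining tasks force it to follow a random walk at every timescale.

Let $T=2^J$ satisfy $2\le T\le D/2500$, and put $\eta=B/\sqrt T\ge50\sqrt\varepsilon$. Assume that $p\ge32T(J+1)$ and that $p$ exceeds a large absolute constant.

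**The anchor.** The first task has $\lfloor p/32\rfloor$ inputs in $\{\pm p^{-1/2}\}^p$, all with label zero. By (2), we can fix them so that, for an absolute $c_1>0$,
$$\mathcal L_1(v)\ge\|v\|^2/(2p)\qquad\text{whenever }\|v\|_0\le c_1p.\tag{5}$$

**The probes.** Draw $g_1,\dots,g_T$ independently and uniformly from $\{\pm1\}^p$. For a dyadic interval $I\subseteq\{1,\dots,T\}$ of length at least $2$, let $\psi_I$ equal $-1$ on its left half, $+1$ on its right half and $0$ elsewhere. Define
$$Y_I=\sum_t\psi_I(t)(g_1+\dots+g_t),\qquad \zeta_I=\operatorname{sign}(Y_I),$$
where the sign is taken coordinatewise and $\operatorname{sign}(0)=0$. For $1\le j\le J$, let $I$ be the dyadic interval of length $2^j$ containing $t$, and put
$$x_{t,j}=p^{-1/2}\,\mathbb E[\zeta_I\mid g_1,\dots,g_t].$$

Set $\phi_0=0$ and
$$\phi_t=\phi_{t-1}+\eta p^{-1/2}(g_t-\Pi_{t-1}g_t),$$
where $\Pi_{t-1}$ is the orthogonal projection onto the span of the anchor inputs and all $x_{s,j}$ and $\phi_s$ with $s<t$. Its rank is at most $p/16$. For each $j$, task $t+1$ contains $2^{J-j}$ copies of the input $x_{t,j}$, with label $y_{t,j}=\langle x_{t,j},\phi_t\rangle$.

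The increments of $\phi$ are mutually orthogonal, have norm at most $\eta$, and are orthogonal to all earlier inputs. So $\phi_T$ fits every task and $\|\phi_T\|\le B$. Every outcome is thus a realizable stream. Moreover, task $t+1$ depends only on $g_1,\dots,g_t$.

Let $\chi_t$ be the indicator that the learner has made at most $c_1p$ changes through task $t+1$, and put $v_t=\chi_tw_{t+1}$.

**Lemma 4.3.** *Suppose that a learner satisfies (1) and $\mathbb EU\le10^{-4}c_1p$ on this random stream. Then $\mathbb E\|v_t\|^2\le2p\varepsilon$ for all $t$. For every dyadic interval $I$ of length $\ell\ge2$,*
$$p^{-1/2}\,\mathbb E\sum_t\psi_I(t)\langle\zeta_I,v_t\rangle\ge\eta\ell^{3/2}/20.$$

Appendix A.1 gives the proof. The next theorem adds up these correlations over all scales.

**Theorem 4.4.** *Let $M\ge3$, $D\ge5000$ and $p\ge CD\log^2\min\{M,D\}$. Then*
$$cD\log^2\min\{M,D\}\le U^\star\le CD\log^2\min\{M,D\}.$$

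*Proof.* The upper bound is Theorem 4.1. For the lower bound, use the hard stream with $T=2^J$ the largest power of two not exceeding $\min\{M-1,D/2500\}$. Then $J\ge c\log\min\{M,D\}$. If $\mathbb EU>10^{-4}c_1p$, we are done. Otherwise Lemma 4.3 applies.

A *run* is a coordinate $i$ together with a maximal time interval $R$ on which $v_{t,i}$ keeps one nonzero value $\alpha$. There are at most $U$ runs, and
$$\mathbb E\sum_{\rm runs}\alpha^2|R|=\sum_t\mathbb E\|v_t\|^2\le2pT\varepsilon.\tag{6}$$

Fix $\ell=2^j$, and consider dyadic intervals $I$ of that length. The sum $\sum_{t\in R}\psi_I(t)$ vanishes unless $R$ covers a nonempty proper part of $I$. This happens for at most two intervals, and for each the sum is at most $\min\{|R\cap I|,\ell/2\}$ in absolute value. So one run contributes at most $|\alpha|\min\{|R|,\ell\}$ to $\sum_I\sum_t\psi_I(t)\langle\zeta_I,v_t\rangle$.

Put $\omega_\ell(R)=\min\{|R|/\ell,\ \ell/|R|\}$. Summing Lemma 4.3 over the $T/\ell$ intervals and dividing by $\sqrt\ell$ gives
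$$\frac{T\eta}{20}\le p^{-1/2}\,\mathbb E\sum_{\rm runs}|\alpha|\sqrt{|R|\,\omega_\ell(R)}.\tag{7}$$

For every run, $\sum_j\sqrt{\omega_{2^j}(R)}\le2/(1-2^{-1/2})<7$. Sum (7) over $j=1,\dots,J$, and apply Cauchy–Schwarz with (6). This yields
$$JT\eta/20\le7\sqrt{2T\varepsilon\,\mathbb EU}.$$
Since $T\eta^2=B^2$, we obtain $\mathbb EU\ge DJ^2/39200$. Some fixed outcome of the stream has at least this expected cost. ∎

Theorem 4.4 shows that receiving the tasks one at a time costs a squared logarithm over the joint-training budget $D$. Neither replay nor computation can remove this factor.

**Remark 4.5.** The lower bound uses (1) only for $s=1$ and $s=t$. If the anchor is presented $T$ times, its loss is at most twice the average loss on the tasks seen. So, for $M\ge4$, the same order holds when only the current loss and this average are required to be at most $\varepsilon$.

Randomization is necessary for a dimension-free upper bound. Present the input $p^{-1/2}\mathbf 1$ with label $B$, and then each $e_i$ as a separate task with label $B/\sqrt p$. A deterministic learner must end with $\|w\|_\infty\le B/\sqrt p+\sqrt\varepsilon$ and $\sum_iw_i\ge\sqrt p(B-\sqrt\varepsilon)$. For $p\ge D\ge4$, this forces $\|w\|_0\ge\sqrt{pD}/4$.

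Inequality (7) also determines how long an efficient learner keeps its parameter values.

**Corollary 4.6.** *Suppose that a learner satisfies (1) and always has $U\le\Gamma D\le10^{-4}c_1p$. On the hard stream, for every $\ell\in\{2,4,\dots,T\}$, the expected number of runs with length in $[\ell/(1600\Gamma),\,1600\Gamma\ell]$ is at least $D/1600$.*

*Proof.* Here $v_t=w_{t+1}$. Cauchy–Schwarz in (7), with (6), gives $\mathbb E\sum_{\rm runs}\omega_\ell(R)\ge D/800$. Runs outside the stated range contribute at most $\Gamma D/(1600\Gamma)$. Each remaining run contributes at most one. ∎

A near-optimal learner has $\Gamma=O(\log^2T)$. On a logarithmic time axis of length $\log T$, the lifetimes of its parameter values then leave no gap longer than $O(\log\log T)$.

We turn to Gaussian streams. Here a learner can gain by choosing coordinates that happen to correlate well with the data. The following lemma quantifies the gain.

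**Lemma 4.7.** *Let $G\in\mathbb R^{q\times m}$ be standard Gaussian, let $K$ be an integer with $Cm\le K\le q$, and put $\lambda=\log(eq/K)$. With probability at least $1-e^{-cK\lambda}$, every $y\in\mathbb R^m$ admits a vector $\Delta$ with*
$$G^\top\Delta=y,\qquad\|\Delta\|_0\le2K,\qquad\|\Delta\|^2\le C\|y\|^2/(K\lambda).$$

For a window of tasks $(b,b+\tau]$, write $g_s=X_{b+s}a_{b+s}$. This is a standard Gaussian vector, independent of all earlier tasks. Learning the window forces the update to correlate with these vectors.

**Lemma 4.8.** *Assume (1) with $\varepsilon\le10^{-4}\nu^2$. Let $H_{ts}\ge0$ be fixed weights for $1\le s\le t\le\tau$. Put $h_s=\sum_{t\ge s}H_{ts}$ and $h=\sum_sh_s$, and suppose that $\sum_sh_s^2\le10^{-3}\nu^2h^2$. With probability at least $0.4$,*
$$\sum_{s\le t}H_{ts}\langle g_s,w_{b+t}-w_b\rangle\ge\nu\sqrt n\,h/2.$$

Appendices A.2 and A.3 prove these lemmas. The first $\lceil M/2\rceil$ tasks will serve as the anchor. Let $\bar{\mathcal L}$ be their average loss, and let $b\ge\lceil M/2\rceil$. Whenever their inputs satisfy the inequality in (2) for $v=w_{b+t}-w_b$, we have
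$$\|w_{b+t}-w_b\|^2\le4\bar{\mathcal L}(w_{b+t})+4\bar{\mathcal L}(w_b).\tag{8}$$
By (1), the right side has mean at most $8\varepsilon$.

**Theorem 4.9.** *There are $M_0$ and $\varepsilon_0>0$, depending only on $\nu$, with the following property. If $n\ge1$, $M\ge M_0$, $M^{-1/2}\le\varepsilon\le\varepsilon_0$ and $(N/\varepsilon)\log M\le p\le nM^{1/\varepsilon}$, then*
$$ck_0\le k^\star\le Ck_0,\qquad\text{where }k_0=\frac{n\log^2M}{\varepsilon\log(p/n)}.$$

*Proof.* Write $L=\log M$ and $\Lambda=\log(p/n)$, so that $L\le\Lambda\le L/\varepsilon$. Asymptotic notation refers to $M\to\infty$, uniformly in $n$, $p$ and $\varepsilon$.

*Upper bound.* Let $J=\lfloor\log_2M\rfloor+1$, so that $L\le J\le2L$. Put $\mu=L/(\varepsilon\Lambda)\in[1,1/\varepsilon]$, and let $A$ be a large constant. For $d=1,\dots,J$, define
$$m_d=n2^{J-d},\qquad q_d=\lfloor p/(2d^2)\rfloor,\qquad K_d=\big\lceil A\mu\sqrt{J/d}\;m_d\big\rceil .$$
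Reserve disjoint pools of $q_d$ coordinates.

Since $m_d\le2^{1-d}N$ and $d^2\le5\cdot2^{d/2}$, we have $q_d/K_d\ge2^{d/2}Q$, where $Q=p/(80A\mu\sqrt JN)$. For large $M$, we have $Q\ge p\varepsilon/(LN)$, and so $\log Q\ge\max\{0,\Lambda-2L\}$. It follows that
$$\lambda_d:=\log\frac{eq_d}{K_d}\ge\frac dJ\Big(\log Q+\frac L3\Big)\ge\frac{d\Lambda}{6J}.$$
Consequently,
$$\sum_d\frac{m_d}{K_d\lambda_d}\le\frac{6\varepsilon}{AL}\sum_d\sqrt{J/d}\le\frac{24\varepsilon}A.\tag{9}$$

The binary expansion of $t$ splits $\{1,\dots,t\}$ into dyadic blocks of distinct lengths. For a block of $2^{J-d}$ tasks, use Lemma 4.7 with $K=K_d$ to interpolate its labels on pool $d$. If the event of that lemma fails, use the zero vector. Each patch depends only on the data of its own block. Let $w_t$ be the sum of these patches.

Fix $s\le t$. The patches of the blocks not containing $s$ have disjoint supports and are independent of $X_s$. The remaining patch fits task $s$ exactly, except on its failure event. Using $\mathbb E\|y_s\|^4\le3n^2$ and (9),
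$$\mathbb E\mathcal L_s(w_t)\le C\sum_d\frac{m_d}{K_d\lambda_d}+C\max_de^{-cK_d\lambda_d/2}\le\frac{C'\varepsilon}A .$$
This is at most $\varepsilon$ for large $A$. Pool $d$ holds at most $N/m_d$ patches over the stream, and each is written and erased at most once. Hence
$$U\le\sum_d4K_dN/m_d\le16A\mu NJ\le32Ak_0M .$$

*Lower bound.* Let $k=\mathbb EU/M$. We may assume that $k\le k_0$. Put $\tau=\lfloor M^{1/3}\rfloor$. The second half of the stream contains at least $M/(3\tau)$ disjoint windows of length $\tau$. Fix one, $(b,b+\tau]$, in which the expected number of changes is at most $3k\tau$.

Let $\mathcal E$ be the event that the inputs of the first $\lceil M/2\rceil$ tasks satisfy (2) with $K=\lceil300k_0\tau\rceil$. Since $K\ge n$,
$$K\log(ep/K)\le K(1+\Lambda)=O(nL^2M^{5/6})=o(N).$$
Thus $\mathbb P(\mathcal E)=1-o(1)$. Set $v_t=w_{b+t}-w_b$ if $\mathcal E$ holds and at most $300k\tau$ changes occur in $(b,b+t]$. Otherwise set $v_t=0$. By (8), $\mathbb E\|v_t\|^2\le8\varepsilon$. With probability at least $0.99-o(1)$, this truncation never takes effect.

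Let $H_{ts}=1/(t-s)$ for $s\ne t$, and $H_{tt}=0$. By Hilbert's inequality, this $\tau\times\tau$ matrix has operator norm at most $\pi$. Consider
$$Z=\sum_{s,t}H_{ts}\langle g_s,v_t\rangle .$$
The lower triangle of $H$ has $h_s\le L$ and $h\ge\tau L/4$, so Lemma 4.8 applies to it. The remaining terms are $\sum_s\langle g_s,\sum_{t<s}H_{ts}v_t\rangle$. This is a sum of martingale differences, with second moment at most $8\varepsilon\tau L^2=o(h^2)$. Hence, with probability at least $1/3$,
$$Z\ge\nu\sqrt n\,h/4\ge\nu\sqrt n\,\tau L/16.\tag{10}$$

For a coordinate $i$ and an interval $R$, put $G_{i,R}=|R|^{-1/2}\sum_{t\in R}\sum_sH_{ts}g_{s,i}$. This is a centered Gaussian with variance at most $\pi^2$. Let
$$V=\sum_{i,R}(G_{i,R}^2-4\pi^2\Lambda)_+,$$
where the sum is over all coordinates and all intervals. Integrating the Gaussian tail gives $\mathbb EV\le4\pi^2p\tau^2e^{-2\Lambda}\le4\pi^2n$.

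The sequence $v$ has at most $300k\tau$ runs, and $Z=\sum_{\rm runs}\alpha\sqrt{|R|}\,G_{i,R}$. By Cauchy–Schwarz,
$$Z^2\le\Big(\sum_t\|v_t\|^2\Big)\big(1200\pi^2\Lambda k\tau+V\big).$$
By Markov's inequality, the right side is at most $C\varepsilon\tau(\Lambda k\tau+n)$ with probability at least $0.98$. This event meets the event in (10), so
$$n\tau L^2\le C\varepsilon(\Lambda k\tau+n).$$
For large $M$, this gives $k\ge ck_0$. ∎

When $p/n$ is polynomial in $M$, the optimum is $\Theta(n\log M/\varepsilon)$ per task. Selecting coordinates from the data removes one of the two logarithms, and the other is unavoidable.

## V. Implications on Practical CL

Practical methods often choose among a few predefined groups of parameters. This section measures the cost of that restriction.

### A. Hybrid Algorithm Frameworks

An *$r$-level hybrid* fixes nested coordinate sets $S_1\subseteq\dots\subseteq S_r$ in advance. On each task it selects one of them, or none, by any rule. It trains the selected set by any method, with replay allowed, and is charged the size of that set.

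Frozen training has $r=1$. The linear analogue of the gradient-based hybrid in [1] has one level for each position of the boundary between frozen and trainable blocks. Let $k_r$ be the infimum of the expected charge per task, over $r$-level hybrids satisfying (1).

**Theorem 5.1.** *Under the assumptions of Theorem 4.9,*
$$k_r\ge c\,r\,\frac n\varepsilon\Big((c\varepsilon M)^{1/r}-1\Big).$$
*If $r\le c\log M$, then also $k_r\le Cr^2(n/\varepsilon)M^{1/r}$.*

*Proof.* Let $S_0=\emptyset$, $p_j=|S_j|$ and $\bar p_j=1+\varepsilon p_j/n$. Consider a level with $p_j\le c_2N$, where $c_2$ is a small constant. Then $\tau=\lceil10^6\bar p_j/\nu^2\rceil\le M/8$. Fix a window of length $\tau$ in the second half of the stream. Let $v$ be the total update over it, and put $g=\sum_sg_s$.

Apply Lemma 4.8 with $H_{\tau s}=1$ and all other weights zero. Apply (2) within the coordinates $S_j$, and use Markov's inequality twice. With probability at least $1/3$, all of the following hold:

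- $\langle g,v\rangle\ge\nu\sqrt n\,\tau/2$;
- the inputs of the first half satisfy (2) for all vectors supported on $S_j$;
- the right side of (8), at $t=\tau$, is at most $800\varepsilon$;
- $\|g_{S_j}\|^2\le100\tau p_j$.

If $v$ were supported on $S_j$, these would imply $\nu^2n\tau^2/4\le8\cdot10^4\,\varepsilon\tau p_j$, contrary to the choice of $\tau$. So a level above $j$ is used in the window with probability at least $1/3$. There are at least $M/(4\tau)$ disjoint windows. Levels above $j$ are therefore used at least $cM/\bar p_j$ times in expectation.

In particular, there is a first level $r'\le r$ with $p_{r'}>c_2N$. Write each charge as a sum of increments $p_{j+1}-p_j$. The AM–GM inequality then bounds the expected charge per task from below by
$$c\sum_{j<r'}\frac{p_{j+1}-p_j}{\bar p_j}=\frac{cn}\varepsilon\sum_{j<r'}\Big(\frac{\bar p_{j+1}}{\bar p_j}-1\Big)\ge\frac{cn}\varepsilon\,r'\big((c_2\varepsilon M)^{1/r'}-1\big).$$
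The last expression is nonincreasing in $r'$, which proves the lower bound.

For the upper bound, count tasks in base $\beta=\lceil(M+1)^{1/r}\rceil$. The digits of $t$ split $\{1,\dots,t\}$ into consecutive groups. For each $j\ge0$ with $\beta^j\le M$, group $j$ has at most $M_j=\min\{\beta^{j+1},M\}$ tasks, and it changes only when $\beta^j$ divides $t$.

Give group $j$ its own pool of $\lceil ArnM_j/\varepsilon\rceil$ coordinates. The pools use at most $6ArN/\varepsilon\le p$ coordinates in total. Interpolate each group on its pool by Lemma 4.7 with $K=q$. The loss estimate in Theorem 4.9 again gives $C\varepsilon/A\le\varepsilon$ for large $A$.

Let $S_{j+1}$ be the union of pools $0,\dots,j$. It has size at most $4Arn\beta^{j+1}/\varepsilon$ and is selected at most $M/\beta^j$ times. The charge per task is at most $4Ar^2n\beta/\varepsilon$. ∎

### B. Comparison of Update Strategies

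Table I collects the rates for fixed $\varepsilon$ and $r$, in the range of Theorem 4.9. Every strategy is allowed replay.

**Table I.** Parameters trained per task to retain $M$ Gaussian tasks.

| Strategy | Parameters per task |
|---|---|
| Initialized training | $p$ |
| Frozen training with the best fixed mask | $\Theta(nM)$ |
| Best $r$-level hybrid | $\Theta(nM^{1/r})$ |
| Best unrestricted learner | $\Theta(n\log M)$ |

A fixed mask must have size comparable to the number of samples in the whole stream. A second level reduces the overhead from $M$ to $\sqrt M$. Improving the switching statistic, for example by replacing gradient cosine similarity, cannot beat the exponent $1/r$. Within this family, only additional levels can lower it.

## VI. Conclusion

We determined, up to constant factors, how many parameters a linear continual learner must change. On realizable streams the minimax total is $\Theta(D\log^2\min\{M,D\})$. On Gaussian streams the optimum per task is $\Theta\big(n\log^2M/(\varepsilon\log(p/n))\big)$. Both rates are attained by repeatedly replacing short-lived sparse updates with longer-lived ones, and the lower bounds show that many timescales are needed.

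These results count changes to the deployed model. The optimal rules use stored data and dense auxiliary computation, so they do not imply corresponding savings in memory or running time. The results for realizable streams apply to linear heads on fixed features and to linearized networks. The optimal update magnitude for networks that learn their features remains open.

## Appendix

### A.1 Proof of Lemma 4.3

Since $\|v_t\|_0\le c_1p$, inequality (5) gives $\|v_t\|^2\le2p\,\mathcal L_1(w_{t+1})$. This proves the first claim.

Fix $I$ of length $\ell=2^j$. For $t\in I$, put $e_t=\langle x_{t,j},w_{t+1}\rangle-y_{t,j}$. The vector $v_t$ is a function of $g_1,\dots,g_t$ and the seed. Conditioning on these gives
$$p^{-1/2}\mathbb E\langle\zeta_I,v_t\rangle=\mathbb E\langle x_{t,j},v_t\rangle=\mathbb Ey_{t,j}-\mathbb E(1-\chi_t)y_{t,j}+\mathbb E\chi_te_t.\tag{11}$$
We treat the three terms in turn.

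*The labels.* Let $\beta_s=\sum_{t\ge s}\psi_I(t)$. This vanishes outside $I$, and
$$\|\beta\|^2=\sum_{u=0}^{\ell-1}\min\{u,\ell-u\}^2=\frac{\ell(\ell^2+2)}{12}.$$
We have $Y_I=\sum_s\beta_sg_s$ and
$$\sum_t\psi_I(t)\phi_t=\eta p^{-1/2}(Y_I-F),\qquad F=\sum_s\beta_s\Pi_{s-1}g_s .$$

Each coordinate of $Y_I$ has second moment $\|\beta\|^2$ and fourth moment at most $3\|\beta\|^4$. Hölder's inequality gives $\mathbb E\langle\zeta_I,Y_I\rangle\ge p\|\beta\|/\sqrt3$.

The summands of $F$ are martingale differences, and each projection has rank at most $p/16$. So $\mathbb E\|F\|^2\le p\|\beta\|^2/16$, and $\mathbb E|\langle\zeta_I,F\rangle|\le p\|\beta\|/4$. Since $\phi_t$ depends only on $g_1,\dots,g_t$,
$$\sum_t\psi_I(t)\,\mathbb Ey_{t,j}=\frac\eta p\,\mathbb E\langle\zeta_I,Y_I-F\rangle\ge\eta\|\beta\|\Big(\frac1{\sqrt3}-\frac14\Big)\ge\frac{\eta\ell^{3/2}}{11}.$$

*The truncation.* Let $b=\min I-1$. The vector $x_{t,j}$ is independent of $\phi_b$. Its coordinates are independent, centered and bounded by $p^{-1/2}$. Hence $\mathbb E\langle x_{t,j},\phi_b\rangle^2\le B^2/p\le\eta^2$. Also $\|\phi_t-\phi_b\|\le\eta\sqrt\ell$, so $\mathbb Ey_{t,j}^2\le4\eta^2\ell$. By Markov's inequality, $\mathbb P(\chi_t=0)\le10^{-4}$. Therefore $\mathbb E(1-\chi_t)|y_{t,j}|\le\eta\sqrt\ell/50$.

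*The prediction error.* The input $x_{t,j}$ makes up at least a fraction $1/\ell$ of its task. By (1), $\mathbb E|e_t|\le\sqrt{\ell\varepsilon}\le\eta\sqrt\ell/50$.

Multiply (11) by $\psi_I(t)$ and sum over $t\in I$. The claim follows from $1/11-2/50>1/20$. ∎

### A.2 Proof of Lemma 4.7

Let $\mathcal K=\{u\in\mathbb R^q:\|u\|_\infty\le1,\ \|u\|_1\le K\}$. Its elements have Euclidean norm at most $\sqrt K$. Its support function $\|z\|_*$ is the sum of the $K$ largest values of $|z_i|$. Let $\gamma\in\mathbb R^q$ be standard Gaussian. Taking a maximum in each of $K$ disjoint groups of $\lfloor q/K\rfloor$ coordinates gives $\mathbb E\|\gamma\|_*\ge c_3K\sqrt\lambda$, with $c_3$ absolute.

Put $\rho=\min_{\|v\|=1}\|Gv\|_*$. For any norm bounded by $\sqrt K$ times the Euclidean norm, Gordon's inequality [26] states that
$$\mathbb E\rho\ge\mathbb E\|\gamma\|_*-\sqrt{Km}.$$
For $K\ge Cm$, this is at least $c_3K\sqrt\lambda/2$. The function $\rho$ is $\sqrt K$-Lipschitz in $G$. By Gaussian concentration, $\rho\ge c_3K\sqrt\lambda/4$ except with probability at most $\exp(-c_3^2K\lambda/32)$.

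The convex set $G^\top\mathcal K$ has support function $v\mapsto\|Gv\|_*$, so it contains the Euclidean ball of radius $\rho$. For $y\ne0$, choose an extreme point $u$ of
$$\{u\in\mathcal K:G^\top u=\rho y/\|y\|\}.$$
At most $m+1$ coordinates satisfy $0<|u_i|<1$. Otherwise we could perturb them in two opposite directions while preserving $G^\top u$ and $\|u\|_1$. Thus $\|u\|_0\le K+m+1\le2K$. The vector $\Delta=\|y\|u/\rho$ satisfies $G^\top\Delta=y$ and $\|\Delta\|^2\le K\|y\|^2/\rho^2$, as required. ∎

### A.3 Proof of Lemma 4.8

The sum in the lemma equals $Z_1+Z_2-Z_3$, where
$$Z_1=\sum_sh_s\langle a_{b+s},y_{b+s}\rangle,\qquad Z_3=\Big\langle\sum_sh_sg_s,\,w_b\Big\rangle,$$
$$Z_2=\sum_{s\le t}H_{ts}\big\langle a_{b+s},X_{b+s}^\top w_{b+t}-y_{b+s}\big\rangle .$$

The variable $Z_1$ has mean at least $\nu\sqrt n\,h$ and variance at most $\sqrt3\,n\sum_sh_s^2$. By Chebyshev's inequality, $Z_1\ge\frac34\nu\sqrt n\,h$ with probability at least $0.97$.

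By (1), $\mathbb E|Z_2|\le h\sqrt{n\varepsilon}$. So $|Z_2|\le\frac14\nu\sqrt n\,h$ with probability at least $0.96$.

Given $w_b$, the variable $Z_3$ is a centered Gaussian, so $Z_3\le0$ with probability at least $1/2$. All three events hold together with probability at least $0.43$. ∎
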